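\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,booktabs,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W[1]}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\origin}{s^{\star}}

\title{On the Hardness and Approximation Thresholds of the\\ Constrained Least-cost Tour Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Constrained Least-cost Tour (CLT) problem asks for a cheapest closed walk through a given vertex of an undirected graph whose total weight lies in a range $[W_1,W_2]$.
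O'Hara, Ramanujan and Damoulas proved that it is $\NP$-hard on paths.
We determine where the hardness begins, both for exact solution and for approximation.
Let $U$ bound the edge weights and let $\rho=\lceil U/(W_2-W_1+1)\rceil$.
On any graph with $n$ vertices and $m$ edges, we find an optimal tour in time $\tO(m^2nU)$, and a $(1+\varepsilon)$-approximate tour that respects both thresholds in time $\tO(m^2n^2\rho/\varepsilon^2)$.
Conversely, prescribe $U\le W_1\le W_2$ as any efficiently computable functions of $n$, with an even integer in the range.
Unless $\FPT=\Wone$, CLT on paths has no polynomial-time exact algorithm if $U$ is superpolynomial, and no polynomial-time $\rho^{1/4}$-approximation if $\rho$ is superpolynomial.
These tasks are $\NP$-hard when $U$, respectively $\rho$, is at least $2^{n^{\Omega(1)}}$.
\end{abstract}

\section{Introduction}

Route planning for exercise differs from ordinary navigation, because the length of the route is a requirement and the aim is to minimise something else.
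A runner may ask for a round trip of between five and six kilometres, and prefer the one with the cleanest air.
O'Hara, Ramanujan and Damoulas~\cite{ORD19} modelled such a request as the Constrained Least-cost Tour (CLT) problem.
Each edge of an undirected graph has a weight and a cost, and one seeks a cheapest closed walk from the origin with total weight in $[W_1,W_2]$.

Their main theorem states that CLT is $\NP$-hard even on a path.
The reduction allows any $W_2\ge W_1$, but it uses exponentially large weights and chooses $W_1$ itself.
The theorem does not say whether CLT can be approximated, or which requests are the difficult ones.
We show that the answers depend on two quantities.
The first is a bound $U$ on the weight of an edge.
The second compares this bound with the runner's tolerance:
\[
\rho=\lceil U/\Delta\rceil,\qquad\text{where }\Delta=W_2-W_1+1 .
\]
Table~\ref{tab:summary} shows the resulting classification.

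\begin{table}[t]
\caption{Complexity of CLT when $U\le W_1\le W_2$ are prescribed as in Definition~\ref{def:profile}. ``Hard'' means impossible in polynomial time unless $\FPT=\Wone$.}
\label{tab:summary}
\centering
\begin{tabular}{llll}
\toprule
$U$ & $\rho$ & Exact solution & Approximation\\
\midrule
polynomial & polynomial & polynomial time on all graphs & exact\\
superpolynomial & polynomial & hard on paths & FPTAS on all graphs\\
superpolynomial & superpolynomial & hard on paths & factor $\rho^{1/4}$ hard on paths\\
\bottomrule
\end{tabular}
\end{table}

We know of no earlier approximation guarantee for CLT.
The algorithm proposed for it in~\cite{ORD19} is a heuristic, and the same authors later treated the application as a Prize-collecting Travelling Salesperson Problem~\cite{ORD24}.
For walks of a prescribed weight without costs, Nyk\"anen and Ukkonen~\cite{NU02} proved $\NP$-completeness and gave a pseudo-polynomial algorithm.
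For cheapest paths with an upper threshold only, Hassin~\cite{Has92} gave a fully polynomial-time approximation scheme (FPTAS).
The textbook dynamic program solves CLT in $\cO(mW_2)$ operations, which can be exponential even when $U$ is small.

The closest techniques come from knapsack problems.
Chan and He~\cite{CH22} solve Unbounded Knapsack with $n$ items in time $\tO(nU)$.
They observe that some optimal solution uses few item types, so that one type carries a large share of the weight.
We use this observation, together with the exchange argument behind such support bounds~\cite{ES06,Kle22,DMZ23}.
Their recursion does not apply directly to tours, since a best tour of smaller weight need not reach the edge that should be repeated.
We also use Gomory's method of working with reduced costs modulo one weight~\cite{Gom65}, and the rule of keeping both extremes of each bucket, from the Subset Sum scheme of Kellerer et al.~\cite{KMPS03} (see also~\cite{BN21}).
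On the hardness side, it is known that clique problems can be encoded as sums of few, short numbers~\cite{DF95,ALW14}.

We make two contributions.
In Section~\ref{sec:hard} we strengthen the theorem of~\cite{ORD19}.
Hardness on paths holds with the weight bound and both thresholds fixed in advance, it starts as soon as $U$ is superpolynomial, and it becomes inapproximability as soon as $\rho$ is superpolynomial.
In Sections~\ref{sec:structure} and~\ref{sec:alg} we show that both boundaries are sharp, by giving algorithms for all graphs whose running times are nearly linear in $U$ and in $\rho$ respectively.
The formal statements are Theorems~\ref{thm:main} and~\ref{thm:alg}.

\section{Problem definition}

An instance consists of a connected simple undirected graph $G$ with $n$ vertices and $m$ edges, an origin $\origin$, positive integer weights $w(e)\le U$ and costs $c(e)$, and integers $1\le W_1\le W_2$.
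Numbers are written in binary, and logarithms are to base two.

\begin{definition}
A \emph{tour} $\cT$ is a walk from $\origin$ to $\origin$.
Its weight $w(\cT)$ and cost $c(\cT)$ count every edge once per traversal.
It is \emph{weight-feasible} if $W_1\le w(\cT)\le W_2$.
CLT asks for a weight-feasible tour of least cost $\OPT$, if one exists.
\end{definition}

A tour may be exponentially long, so algorithms output its vector $\phi$ of edge multiplicities.
By Euler's theorem, a nonzero vector of nonnegative integers describes a tour exactly when it gives every vertex even degree and its support is connected and contains $\origin$.
An \emph{$\alpha$-approximation algorithm} runs in polynomial time and returns a weight-feasible tour of cost at most $\alpha\cdot\OPT$ whenever a weight-feasible tour exists.

\begin{definition}\label{def:profile}
A \emph{profile} is a triple of positive integer functions $U(n)\le W_1(n)\le W_2(n)$, computable in time $n^{\cO(1)}$, such that $[W_1(n),W_2(n)]$ always contains an even integer.
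An instance with $n$ vertices \emph{follows} the profile if it has these thresholds and its edge weights are at most $U(n)$.
\end{definition}

The parity condition is needed for hardness on paths, where every tour has even weight.
We call a function $g$ \emph{polynomial} if $g(n)\le n^{\cO(1)}$, and \emph{superpolynomial} if $g(n)\ge n^{\eta(n)}$ for some computable, nondecreasing and unbounded $\eta$.
We call it \emph{exponential} if $g(n)\ge 2^{n^\gamma}$ for some $\gamma>0$ and all large $n$.

\begin{theorem}\label{thm:main}
Fix any profile, and restrict CLT to the instances that follow it.
\begin{enumerate}
\item[(a)] If $U$ is polynomial, then CLT is solvable in polynomial time.
\item[(b)] If $U$ is superpolynomial, then CLT is not solvable in polynomial time, even on paths, unless $\FPT=\Wone$.
\item[(c)] If $\rho$ is polynomial, then CLT has an FPTAS.
\item[(d)] If $\rho$ is superpolynomial, then CLT has no $\rho^{1/4}$-approximation algorithm, even on paths, unless $\FPT=\Wone$.
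If in addition $W_2/U$ is polynomial, then deciding in polynomial time whether a path has any weight-feasible tour also implies $\FPT=\Wone$.
\end{enumerate}
The task in (b) is $\NP$-hard if $U$ is exponential, and the tasks in (d) are $\NP$-hard if $\rho$ is exponential.
\end{theorem}

The theorem of~\cite{ORD19} follows from any one profile with exponential $U$.

\section{Hardness}\label{sec:hard}

We reduce from the following problem, which is $\NP$-hard~\cite{Kar72} and $\Wone$-hard with parameter $k$~\cite{DF95}.

\begin{definition}
In the {\sc Clique} problem, the input is a simple graph $H$ on $\{1,\dots,N\}$ and an integer $k$ with $2\le k\le N$.
The question is whether $H$ has $k$ pairwise adjacent vertices.
\end{definition}

\subsection{Two arithmetic lemmas}

The first lemma is a version of the standard encoding of cliques by sums (compare~\cite{DF95,ALW14}).

\begin{lemma}\label{lem:sum}
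Let $A=N^{10k^2}$.
From $(H,k)$ one can compute in polynomial time positive integers $b_1,\dots,b_p,Z\le A$, with $p\le N^4$, such that the following holds.
If $H$ has a $k$-clique, then $Z=\sum_i x_ib_i$ for nonnegative integers $x_i$ with $\sum_i x_i\le N^2$.
Otherwise $Z$ is not a nonnegative integer combination of the $b_i$.
\end{lemma}

\begin{proof}
Let $q=k+\binom k2\le N^2$.
We use vectors with $q$ \emph{selector} coordinates, one for each index $i\le k$ and each pair $i<j\le k$, and with a \emph{check} coordinate for each ordered pair $(i,j)$ of distinct indices.
There are at most $2k^2$ coordinates, and entries not mentioned are zero.

For each $i$ and each vertex $v$, create a vector with $1$ in selector $i$ and $v$ in every check $(i,j)$.
For each $i<j$ and each ordered pair $(u,v)$ of adjacent vertices, create a vector with $1$ in selector $\{i,j\}$, $N-u$ in check $(i,j)$ and $N-v$ in check $(j,i)$.
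This gives $p\le N^2+N^4/2\le N^4$ vectors.
The target has $1$ in every selector and $N$ in every check.
A multiset of vectors sums to the target exactly when it has one vector per selector and the chosen edges join the chosen vertices.
So the target is a sum of $q$ vectors if and only if $H$ has a $k$-clique.

Read the vectors and the target in base $N^4$, obtaining numbers $a_1,\dots,a_p,Z_0$ below $A_0=N^{8k^2}$.
A sum of $q$ of the $a_i$ has no carries, because $qN<N^4$.
Put $b_i=a_i+qA_0$ and $Z=Z_0+q^2A_0$. These numbers are at most $(q^2+1)A_0\le A$.
Fewer than $q$ of the $b_i$, with repetition, sum to at most $(q^2-1)A_0<Z$.
More than $q$ sum to at least $(q^2+q)A_0>Z$.
Exactly $q$ of them sum to $Z$ if and only if the corresponding $a_i$ sum to $Z_0$.
\end{proof}

The prescribed thresholds may be far larger than $U$.
Our path will therefore have a cheap edge of some weight $M$, which absorbs most of the required weight and leaves a problem modulo $M$.
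The next lemma chooses $M$ so that small multiples of a given target stay far from zero modulo $M$.

\begin{lemma}\label{lem:modulus}
Let $t,J,X,\Lambda$ be positive integers with $\Lambda\ge(2\log t+3)^2$ and $\Lambda J\le X\le t$.
In time polynomial in $\log t$, one can find an integer $M$ with $X/2<M\le X$ such that
\[
|jt-zM|\ \ge\ \frac{X}{8\Lambda J^2}\qquad\text{for all integers $j,z$ with }1\le |j|\le J .
\]
\end{lemma}

\begin{proof}
Let $M_0=\lfloor X/(\Lambda J)\rfloor\ge X/(2\Lambda J)$ and $x=t/M_0$, so that $1\le x\le t$.
By Dirichlet's approximation theorem there are integers $\alpha,\beta$ with $1\le\beta\le 2J$ and $|\beta x-\alpha|\le 1/(2J)$.
The last continued fraction convergent of $x$ with denominator at most $2J$ provides them in polynomial time.
Note that $1\le\alpha\le 2Jt+1\le 3t^2$.

Let $\pi$ be the least prime not dividing $\alpha$.
Since $\alpha$ has at most $2\log t+2$ prime factors, and the $r$-th prime is at most $r^2$ for $r\ge2$, we have $\pi\le\Lambda$.
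Let $\ell$ be the least power of $\pi$ that exceeds $J$.
Then $\ell\le\Lambda J$, so $\ell M_0\le X$.

For $1\le|j|\le J$, the number $\ell$ does not divide $j\alpha$, because $\ell$ is coprime to $\alpha$ and larger than $|j|$.
Hence, for every integer $z$,
\[
|jx-z\ell|\ \ge\ \frac{|j\alpha-z\ell\beta|-|j|\,|\beta x-\alpha|}{\beta}\ \ge\ \frac{1-1/2}{\beta}\ \ge\ \frac1{4J}.
\]
So $jt$ is at distance at least $M_0/(4J)\ge X/(8\Lambda J^2)$ from every multiple of $\ell M_0$.
Take for $M$ the largest multiple of $\ell M_0$ that is at most $X$.
\end{proof}

\subsection{The reduction}

\begin{lemma}\label{lem:reduction}
Let $(H,k)$ be an instance of {\sc Clique} and let $n\ge N^4+3$.
Let $U\le W_1\le W_2$ be positive integers such that $[W_1,W_2]$ contains an even integer.
Put $\Lambda=(2\lceil\log W_2\rceil+3)^2$ and suppose that
\begin{equation}\label{eq:large}
\rho^{1/4}\ \ge\ 2^{15}\Lambda n^5N^{10k^2}.
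\end{equation}
In time polynomial in $n$ and $\log W_2$, one can construct a positive integer $C$ and a CLT instance on an $n$-vertex path, with these thresholds and with weights at most $U$, such that:
\begin{enumerate}
\item[(i)] if $H$ has a $k$-clique, then some weight-feasible tour costs at most $C$;
\item[(ii)] otherwise, every weight-feasible tour costs more than $\rho^{1/4}C$ and weighs more than $\rho^{1/4}U/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $b_1,\dots,b_p,Z,A$ from Lemma~\ref{lem:sum}, and let $2t$ be the least even integer in $[W_1,W_2]$. Set
\[
J=2n\lceil\rho^{1/4}\rceil,\qquad X=\Big\lfloor \frac U{8n}\Big\rfloor,\qquad R=\Delta\Big(Z+\sum_i b_i\Big)\le\Delta nA,\qquad C=4nt .
\]
By~\eqref{eq:large} we have $U\ge\rho\ge 8n$. In particular $\Delta<U$, and so $\rho\Delta\le2U$.
Using $J\le4n\rho^{1/4}$ and~\eqref{eq:large} again,
\begin{equation}\label{eq:room}
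16\Lambda J^3nA\Delta\ \le\ 2^{10}\Lambda n^4A\rho^{3/4}\Delta\ \le\ \frac{\rho\Delta}{32n}\ \le\ \frac U{16n}\ \le\ X .
\end{equation}
Thus $\Lambda J\le X\le t$, and Lemma~\ref{lem:modulus} supplies $M$.

The origin is one end of the path.
From there the edges are $e_0,e_1,\dots,e_p,g$, followed by $n-p-3$ further edges.
The edge $e_0$ and the further edges have weight $M$ and cost $1$.
The edges $e_1,\dots,e_p,g$ have cost $t$, and we call them \emph{expensive}.
We set $w(e_i)=M+\Delta b_i$ for $1\le i\le p$, and let $w(g)$ be the integer in $[M,2M)$ that is congruent to $t-R$ modulo $M$.
By~\eqref{eq:room}, $\Delta b_i\le X/16<M$. Hence all weights lie in $[M,2M]$, and $2M\le U/(4n)$.

A tour on this path traverses each edge $e$ an even number $2y(e)$ of times.
A vector $y$ of nonnegative integers arises in this way exactly when its support is an initial segment of the path.

Suppose that $H$ has a $k$-clique, and take the $x_i$ from Lemma~\ref{lem:sum}.
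Let $y(e_0)=y(g)=1$, let $y(e_i)=1+x_i$, and let $y$ be zero on the further edges.
Modulo $M$ we have $\sum_e y(e)w(e)\equiv R+(t-R)=t$.
The entries of $y$ sum to at most $p+2+N^2\le2n$, so $\sum_e y(e)w(e)\le4nM\le U/2\le t$.
We can therefore increase $y(e_0)$ until this sum equals $t$.
The resulting tour has weight $2t$ and cost at most $2t(p+1+N^2)+2t\le C$.
This proves (i).

\begin{claim}
If some weight-feasible tour has $y(g)+\sum_{i=1}^p y(e_i)\le J$, then $H$ has a $k$-clique.
\end{claim}

\begin{proof}
Let $2t'$ be the weight of the tour, so that $|t'-t|<\Delta$.
Modulo $M$ we have $t'\equiv\Delta\sum_{i=1}^p y(e_i)b_i+y(g)(t-R)$. Equivalently,
\[
(y(g)-1)\,t\equiv D \pmod M,\qquad\text{where } D=t'-t+y(g)R-\Delta\sum_{i=1}^p y(e_i)b_i .
\]
Both $y(g)R$ and $\Delta\sum_i y(e_i)b_i$ lie in $[0,JR]$. Together with~\eqref{eq:room}, this gives
\[
|D|<\Delta+JR\le 2J\Delta nA\le \frac X{8\Lambda J^2}.
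\]
Since $|y(g)-1|\le J$, Lemma~\ref{lem:modulus} forces $y(g)=1$.
The tour therefore reaches $g$, and every $y(e_i)$ is at least $1$.
Also $M$ divides $D$ and $|D|<M$, so $D=0$. That is,
\[
\Delta\Big(\sum_{i=1}^p(y(e_i)-1)b_i-Z\Big)=t'-t .
\]
As $|t'-t|<\Delta$, both sides are zero. By Lemma~\ref{lem:sum}, $H$ has a $k$-clique.
\end{proof}

If $H$ has no $k$-clique, then every weight-feasible tour makes more than $2J$ traversals of expensive edges.
Its cost exceeds $2Jt\ge\rho^{1/4}C$, and its weight exceeds $2JM>JX\ge\rho^{1/4}U/8$.
This proves (ii).
\end{proof}

\begin{proof}[Proof of the hardness statements in Theorem~\ref{thm:main}]
We begin with (d).
Given $(H,k)$, let $n=N^4+3$ and evaluate the profile at $n$.
If~\eqref{eq:large} holds, apply Lemma~\ref{lem:reduction} and run the supposed approximation algorithm.
It returns a weight-feasible tour of cost at most $\rho^{1/4}C$ if and only if $H$ has a $k$-clique.

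Since $\log W_2(n)\le n^{\cO(1)}$, the right side of~\eqref{eq:large} is $n^{\cO(k^2)}$.
So if~\eqref{eq:large} fails, then $\rho(n)\ge n^{\eta(n)}$ gives $\eta(n)=\cO(k^2)$.
In that case $N$ is bounded by a computable function of $k$, and we use exhaustive search.
Hence {\sc Clique} is fixed-parameter tractable and $\FPT=\Wone$.

If $W_2/U$ is polynomial, then $W_2\le\rho^{1/4}U/8$ for all but finitely many $n$.
For these $n$, the constructed path has a weight-feasible tour if and only if $H$ has a $k$-clique. So the same argument applies to a feasibility test.

Now suppose that $\rho(n)\ge2^{n^\gamma}$ for large $n$, where we may assume $\gamma\le1$, and take $n=N^{\lceil4/\gamma\rceil}+3$ instead.
The logarithm of the left side of~\eqref{eq:large} is at least $N^4/4$, and that of the right side is $\cO(N^2\log N)$.
So~\eqref{eq:large} holds for all large $N$, and we obtain $\NP$-hardness.

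For (b), let $2t$ be the least even integer in $[W_1,W_2]$.
Apply Lemma~\ref{lem:reduction} to the range $[2t,2t]$, for which $\rho=U$.
Then restore the range $[W_1,W_2]$ and replace the costs by $c'(e)=c(e)+Cw(e)$.
Every weight-feasible tour $\cT$ has $w(\cT)\ge2t$.
So $c'(\cT)\le(2t+1)C$ holds exactly when $w(\cT)=2t$ and $c(\cT)\le C$, and such a tour exists if and only if $H$ has a $k$-clique.
The two choices of $n$ above, with $U$ in place of $\rho$, complete the proof.
\end{proof}

The factor $\rho^{1/4}$ cannot be replaced by an arbitrary one for all profiles.
If $W_1=W_2=2t$ with $t\ge nU^2$, then $\rho=U$ and CLT on paths has the following $(\rho+1)$-approximation.
Try every subpath $S$ that contains $\origin$ and whose weights have a greatest common divisor dividing $t$.
Let $f\in S$ minimise $\lambda=c(f)/w(f)$.
Euclid's algorithm gives values $y(e)\in\{1,\dots,w(f)\}$ on the other edges of $S$ with $\sum_{e\ne f} y(e)w(e)\equiv t \pmod{w(f)}$.
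This sum is less than $t$, so a positive $y(f)$ completes it to $t$.
When $S$ is the support of an optimal tour, the tour $2y$ costs at most $2Uc(S)+2\lambda t\le(U+1)\OPT$.

\section{Structure of optimal tours}\label{sec:structure}

We return to general graphs, with no profile.
Both lemmas in this section assume that a weight-feasible tour exists.
The first shows that a very wide range can be narrowed.

\begin{lemma}\label{lem:narrow}
Some optimal tour has weight less than $W_1+2U$.
\end{lemma}

\begin{proof}
Let $\cT$ be optimal with $w(\cT)\ge W_1+2U$.
Take its shortest prefix and its shortest suffix of weight at least $W_1/2$.
Each weighs less than $W_1/2+U$, so they share no traversal, and one of them costs at most $c(\cT)/2$.
Follow that one from $\origin$ and return the same way.
The new tour costs at most $c(\cT)$, and its weight is at least $W_1$ and less than $W_1+2U\le W_2$.
\end{proof}

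From now on we replace $W_2$ by $\min\{W_2,W_1+2U-1\}$. This changes neither $\OPT$ nor $\rho$, and it ensures $\Delta\le2U$. Put
\[
L=\lceil\log(W_2+1)\rceil,\qquad h=4n+3L .
\]

\begin{definition}
A \emph{move} at a vertex $v$ is a step or a bounce.
A \emph{step} traverses one edge at $v$.
A \emph{bounce} makes $2^i$ round trips along one edge at $v$, for some $0\le i<L$, and ends at $v$.
A \emph{route} is a sequence of consecutive moves starting at $\origin$.
\end{definition}

The next lemma adapts the knapsack exchange argument of~\cite{ES06,Kle22,DMZ23}. A spanning tree is held back to keep the tour connected.

\begin{lemma}\label{lem:moves}
Some optimal tour is a route with at most $h$ moves, of which at most $L$ are bounces.
\end{lemma}

\begin{proof}
Let $\phi$ be the lexicographically least multiplicity vector of an optimal tour.
Let $S$ be its support and let $F$ be a spanning tree of $S$.
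Call an integer vector $z$ \emph{spare} if $0\le z\le\phi-\mathbf 1_F$ and $z$ gives every vertex even degree.

Suppose that two distinct spare vectors $z,z'$ have the same weight.
The vectors $\phi\pm(z-z')$ are supported in $S$, are at least $\mathbf 1_F$, and have even degrees.
So both describe tours with the same weight as $\phi$.
Their average cost is $\OPT$, so both are optimal.
One of them is lexicographically smaller than $\phi$, which is a contradiction.
Hence there are at most $W_2+1\le2^L$ spare vectors.

Every subset of $S\setminus F$ with even degrees gives a spare vector.
These subsets form the cycle space of $S\setminus F$, whose dimension is at least $|S\setminus F|-n$.
Therefore $|S|\le2n+L$.

For $e\in S$ write $\phi_e=\sigma_e+2y_e$ with $\sigma_e\in\{1,2\}$.
The vector $2y'$ is spare for every integer vector $0\le y'\le y$, so $\prod_e(y_e+1)\le2^L$.
The binary expansion of $y_e$ has at most $\log(y_e+1)$ ones. Thus all these expansions together have at most $L$ ones.

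The vector $\sigma$ describes a tour with support $S$ and at most $4n+2L$ steps.
For each power $2^i$ in the expansion of each $y_e$, insert the corresponding bounce at a visit to an endpoint of $e$.
The result has multiplicity vector $\phi$.
\end{proof}

\section{Algorithms}\label{sec:alg}

The notation $\tO$ hides factors polynomial in the logarithms of $n$, $U$, $1/\varepsilon$ and the input numbers.

\begin{theorem}\label{thm:alg}
On any graph, CLT can be solved exactly in time $\tO(m^2nU)$.
For $0<\varepsilon\le1$, a weight-feasible tour of cost at most $(1+\varepsilon)\OPT$ can be found in time $\tO(m^2n^2\rho/\varepsilon^2)$.
Both algorithms are deterministic and detect when there is no weight-feasible tour.
\end{theorem}

This implies parts (a) and (c) of Theorem~\ref{thm:main}.
The idea is as follows.
When $W_1$ is much larger than $U$, Lemma~\ref{lem:moves} gives a bounce that carries a large share of the weight.
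We guess its edge, called the \emph{pivot}, and leave this bounce out.
The weight of the remaining route then needs to be known accurately only modulo one round trip on the pivot.
A coarse estimate of its size is enough to ensure that repeating the pivot can complete it.

\subsection{The dynamic program}

We describe an \emph{exact mode} and an \emph{approximate mode} together.
In exact mode let $d=1$ and $\tau=8Lh$.
In approximate mode let $d=\Delta$ and $\tau=8L(h+1/\varepsilon)$.
The algorithm makes several \emph{runs}, each with a modulus $\mu$ and a rate $\lambda$.
\begin{itemize}
\item If $W_1<\tau U$, the instance is \emph{short}. There is no pivot, $\mu=hU+2W_2$ and $\lambda=0$.
\item Otherwise it is \emph{long}. We try every edge $f$ as the pivot, with $\mu=2w(f)$ and $\lambda=c(f)/w(f)$.
\end{itemize}
In approximate mode we also guess the cost.
For each choice above, we try every power of two $\Gamma$ with $1\le\Gamma\le2W_2\max_ec(e)$ and $\lambda W_1\le2L\Gamma$, and we put $\kappa=\varepsilon\Gamma/(4h)$.
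In exact mode, $\Gamma=\infty$ and $\kappa=0$.

The \emph{reduced cost} of a route $Q$ is $r(Q)=c(Q)-\lambda w(Q)$, which may be negative.
Its \emph{residue} is $w(Q)\bmod\mu$.
Let $\theta=W_2/(8L^2)$, and let $\operatorname{load}(Q)$ be the sum of $\lceil w(B)/\theta\rceil$ over the bounces $B$ of $Q$.
Directly from the definition,
\begin{align}
w(Q)&\le hU+\theta\operatorname{load}(Q) &&\text{if $Q$ has at most $h$ moves,}\label{eq:loadA}\\
\theta\operatorname{load}(Q)&\le w(Q)+L\theta &&\text{if $Q$ has at most $L$ bounces.}\label{eq:loadB}
\end{align}
The \emph{type} of $Q$ records its last vertex, its load and, if there is a pivot, whether $Q$ has visited an endpoint of the pivot.

To \emph{trim} a set of routes in exact mode, group them by type and residue, and keep one route of least reduced cost from each group.
In approximate mode, group them by type, by $\lfloor\text{residue}/d\rfloor$ and by $\lfloor r/\kappa\rfloor$.
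From each group keep one route of least residue and one of greatest residue.
Algorithm~\ref{alg:main} gives the whole procedure.

\begin{algorithm}[h]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\caption{Exact and approximate solution of CLT}
\label{alg:main}
\Input{A CLT instance with $\Delta\le2U$; the accuracy $\varepsilon$ in approximate mode.}
\ForEach{run}{
Let $\cQ_0$ contain only the empty route at $\origin$.\;
\For{$i=1,\dots,h$}{
Extend each route of $\cQ_{i-1}$ by one move in every possible way.\;
Discard routes with load above $9L^2$ or reduced cost above $2\Gamma$.\;
Trim the remaining routes to obtain $\cQ_i$.\;
}
\ForEach{$Q\in\cQ_0\cup\dots\cup\cQ_h$ that ends at $\origin$}{
If there is a pivot and $Q$ visits one of its endpoints, insert the least number of round trips on the pivot that makes the weight at least $W_1$.\;
If the tour is now weight-feasible, record it.\;
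}
}
\Output{The cheapest recorded tour, or ``infeasible'' if there is none.}
\end{algorithm}

The following invariant shows that trimming causes no accumulating error in the weight modulo $\mu$.

\begin{lemma}\label{lem:invariant}
Fix a run. Let $P$ be a route with $i\le h$ moves, load at most $9L^2$ and cost at most $\Gamma$.
For every interval $I$ of $d$ consecutive integers that contains $w(P)$, there is $Q\in\cQ_i$ of the same type as $P$ with
\[
w(Q)\in I+\mu\mathbb Z\qquad\text{and}\qquad r(Q)\le r(P)+i\kappa .
\]
\end{lemma}

\begin{proof}
We use induction on $i$. The case $i=0$ is immediate.
Let $P$ consist of $P'$ followed by the move $a$.
Apply the induction hypothesis to $P'$ and the interval $I-w(a)$, and append $a$ to the route it provides.
The result $Q'$ is generated in round $i$ and has the same type as $P$.
It satisfies $w(Q')\in I+\mu\mathbb Z$ and
\[
r(Q')\le r(P)+(i-1)\kappa\le c(P)+h\kappa\le2\Gamma .
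\]
So $Q'$ is not discarded.
In exact mode, the route kept from its group has the required properties.

In approximate mode, the residue $x$ of $Q'$ lies in a translate $I'$ of $I$ by a multiple of $\mu$.
Let $x^-\le x\le x^+$ be the residues of the routes kept from the group of $Q'$, so that $x^+-x^-<d$.
If neither were in $I'$, then the $d$ integers of $I'$ would lie strictly between $x^-$ and $x^+$, which is impossible.
So one of the kept routes has weight in $I+\mu\mathbb Z$.
It belongs to the group of $Q'$, so it has the right type and its reduced cost is less than $r(Q')+\kappa$.
\end{proof}

\subsection{Correctness and running time}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Only weight-feasible tours are recorded, so the answer is correct on infeasible instances.
Otherwise let $\cT$ be the route from Lemma~\ref{lem:moves}, and let $t=w(\cT)$.
By~\eqref{eq:loadB}, its load is at most $8L^2+L\le9L^2$.
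In exact mode let $I=\{t\}$.
In approximate mode let $I=\{W_1,\dots,W_2\}$, and take the power of two $\Gamma$ with $\OPT\le\Gamma<2\OPT$, so that $h\kappa\le\varepsilon\OPT/2$.

\emph{Short instances.}
Lemma~\ref{lem:invariant}, applied to $\cT$ and $I$, gives a route $Q$ that ends at $\origin$, has $c(Q)\le\OPT+h\kappa$, and has $w(Q)\equiv t'\pmod\mu$ for some $t'\in I$.
By~\eqref{eq:loadA}, $w(Q)\le hU+9W_2/8<\mu$.
As also $0<t'<\mu$, we have $w(Q)=t'$. So $Q$ is recorded, and its cost meets the required bound in both modes.

\emph{Long instances.}
Here $hU\le W_1/(8L)$ and $W_2\le W_1+2U\le2W_1$.
The steps of $\cT$ weigh at most $W_1/8$ in total, so some bounce $B$ has $w(B)\ge7W_1/(8L)$.
Take its edge as the pivot.
Since $\OPT\ge c(B)=\lambda w(B)$,
\begin{equation}\label{eq:rate}
\lambda W_1\le2L\cdot\OPT .
\end{equation}
In particular, the algorithm makes a run with this pivot and our value of $\Gamma$.

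Delete $B$ from $\cT$ to obtain a route $P$.
It ends at $\origin$ and visits an endpoint of the pivot.
Since $r(B)=0$, we have $r(P)=\OPT-\lambda t$.
Apply Lemma~\ref{lem:invariant} to $P$ and $I-w(B)$, and let $Q$ be the route it gives.
Because $\mu$ divides $w(B)$, there is $t'\in I$ with $w(Q)\equiv t'\pmod\mu$.
The routes $P$ and $Q$ have equal loads, so~\eqref{eq:loadA} and~\eqref{eq:loadB} give
\[
w(Q)\le hU+w(P)+L\theta\le W_1+(h+2)U-\frac{7W_1}{8L}+\frac{W_1}{4L}\le W_1\le t' ,
\]
where we used $(h+2)U\le2hU\le W_1/(4L)$.

Thus $(t'-w(Q))/\mu$ is a nonnegative integer, and inserting this many round trips on the pivot gives a tour of weight $t'$.
The algorithm inserts no more than this number and reaches weight at least $W_1$.
It therefore records a tour of cost at most
\[
c(Q)+\lambda(t'-w(Q))=r(Q)+\lambda t'\le\OPT+h\kappa+\lambda(t'-t).
\]
In exact mode the right side is $\OPT$.
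In approximate mode, $t'-t<\Delta\le2U$ and~\eqref{eq:rate} give
\[
\lambda(t'-t)\le\frac{4LU}{W_1}\OPT\le\frac{4L}{\tau}\OPT\le\frac\varepsilon2\OPT ,
\]
so the right side is at most $(1+\varepsilon)\OPT$.

\emph{Running time.}
Store each route by its type, weight, cost, last move and a pointer to its predecessor.
There are $(L+1)\deg(v)$ moves at a vertex $v$.
If each $\cQ_i$ has at most $K$ routes ending at any one vertex, then a run takes time $\tO(hmK)=\tO(nmK)$.
There are $\cO(L^2)$ types for each last vertex.

In exact mode $K=\tO(\mu)$.
A long instance has $m$ runs with $\mu\le2U$, and a short instance has one run with $\mu=\cO(\tau U)=\tO(nU)$.
Since $n\le m+1$, the total is $\tO(m^2nU)$.

In approximate mode, every stored route has reduced cost in $[-10L\Gamma,2\Gamma]$.
The lower bound is clear for short instances.
For long ones it follows from $w(Q)\le hU+2W_2\le5W_1$ and $\lambda W_1\le2L\Gamma$.
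So $\lfloor r/\kappa\rfloor$ takes $\cO(Lh/\varepsilon)$ values, and $K=\tO(\lceil\mu/\Delta\rceil n/\varepsilon)$.
A long instance has $\tO(m)$ runs with $\lceil\mu/\Delta\rceil\le2\rho$.
A short instance has $\tO(1)$ runs with $\lceil\mu/\Delta\rceil=\tO((n+1/\varepsilon)\rho)$.
In both cases the total is $\tO(m^2n^2\rho/\varepsilon^2)$.
\end{proof}

\section{Final remarks}

Assuming $\FPT\ne\Wone$, the weight bound $U$ decides whether a profile admits a polynomial-time exact algorithm, and the ratio $\rho$ decides whether it admits an FPTAS.
Both boundaries are the same for paths as for general graphs.
The classification covers functions that are polynomial or superpolynomial, and says nothing about those that oscillate between the two.
In the running application, $\rho$ is a constant whenever the runner's tolerance is comparable to the longest road segment, so the FPTAS applies however long the run is.

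We have not tested the algorithms on road networks, and their dependence on $m$ and $n$ may well be improvable.
It also remains open to find the best approximation factor on paths for an exact, very large target, which our results place between $\rho^{1/4}$ and $\rho+1$.

\end{document}
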